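# Minimum Cost Edge-Coverings of Pairs of Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frank and Jordán proved a min–max formula for covering a crossing bi-supermodular function by directed edges when all edges are available and their costs are node-induced. We admit other non-negative costs, forbidden edges, and capacities. The covering program is shown to have an integer optimum provided that every odd cycle of pairs passes straight through a "switchable" pair, one on which any two edges can exchange their heads freely and at no cost. For integer costs the dual has an integer optimum too. This is a common generalization of the Frank–Jordán theorem and of weighted covering theorems of Frank and of Schrijver. When all edges are available and distinct comparable pairs differ in both components, the odd cycle condition determines exactly on which sets of pairs it suffices to assume that the cost is node-induced. As applications we obtain min–max formulas and polynomial time algorithms for directed edge- and node-connectivity augmentation in which only certain deficient cuts have to be switchable.

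## 1. Introduction

Suppose that a digraph is to be made $k$-connected and that every possible new edge has a price. For which prices is the cost of a cheapest augmentation given by a min–max formula? We study this question in the abstract setting of coverings of pairs of sets.

Frank and Jordán [8, Theorem 2.3] proved that the least number of edges covering a crossing bi-supermodular function $p$ equals the largest $p$-value of an independent family of pairs. They extended this to *node-induced* costs, those of the form $c(st)=a(s)+b(t)$ [8, Theorem 3.6]. Végh and Benczúr [18] later found a combinatorial pseudo-polynomial algorithm for the cardinality problem. Some restriction on the costs is needed, since minimum cost strong connectivity augmentation is NP-hard [5]. For unrestricted costs one therefore looks for approximations; see [1] for recent work. Unit capacities also make the covering problem NP-hard, as Bérczi and Frank [2] showed.

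Two kinds of restriction are known to give exact results. The first concerns the cost. In his work on $K_{t,t}$-free $t$-matchings of bipartite graphs, whose unweighted form is a special case of the Frank–Jordán problem, Makai [12] showed that the cost need only be node-induced on each forbidden subgraph separately. Takazawa [17] gave a combinatorial algorithm for that problem.

The second kind concerns the family of pairs and leaves the cost arbitrary. Frank [6, 7] proved total dual integrality for intersecting families of sets and of bi-sets. Schrijver [13] proved it for a class of crossing families that includes the directed cuts of a source–sink connected digraph. In [14] he characterized the crossing families of sets for which the weighted formula holds for all digraphs and all costs. Theorems of this kind cannot contain the Frank–Jordán theorem, and both [8] and [2] stress the difference between the two theories.

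Our main result, Theorem 2.6, contains both. It identifies certain odd cycles of pairs as the source of non-integrality, and it restricts the cost on only one suitably placed pair of each such cycle. If every pair is restricted, we obtain the Frank–Jordán theorem with a local assumption of Makai's type; we regard this case as due in substance to him. If there are no odd cycles, we obtain the theorems of Frank and Schrijver for non-negative costs. The cases in between appear to be new. Theorem 3.1 is a converse, valid when all edges are available and distinct comparable pairs differ in both components.

Strong connectivity illustrates the gain. Call a new edge $st$ *critical* if the digraph has a source $a$ and a sink $b$ with no path from $\{a,s\}$ to $\{b,t\}$. We show that the min–max formula holds whenever the critical edges are available at node-induced costs. The other edges may be forbidden or have any non-negative costs. Schrijver's theorem on source–sink connected digraphs is the case with no critical edges.

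The proof rests on Theorem 2.3, which reduces integrality for *one fixed cost function* to exact coverings of cross-free families. The classical argument [4, 15] needs the cross-free subsystems to be totally unimodular, and here they are not. The argument of [8] uses the fact that a drop in an integer optimum pays for a whole edge, which is special to unit costs. We instead move an optimal solution along segments until a cross-free family of tight constraints can grow no further. Uncrossing tight pairs is standard; see [3]. In treating cross-free families we borrow the splitting of elements from Fulkerson's proof of Dilworth's theorem [9], and the alternating signing of paths from Hoffman and Kruskal [11].

Section 2 contains the two main theorems and Section 3 the converse. Section 4 gives simpler sufficient conditions and derives the earlier results. Connectivity augmentation is treated in Section 5 and algorithms in Section 6.

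Let $S$ and $T$ be finite non-empty sets. A *pair* $A=(X_A,Y_A)$ consists of a non-empty *tail* $X_A\subseteq S$ and a non-empty *head* $Y_A\subseteq T$. An edge $st\in S\times T$ *covers* $A$ if $s\in X_A$ and $t\in Y_A$. Write $A\le B$ if $X_A\subseteq X_B$ and $Y_A\supseteq Y_B$. Two pairs are *independent* if their tails or their heads are disjoint. They *cross* if they are neither independent nor comparable. A family with no two crossing members is *cross-free*.

Two facts will be used without comment. The members of a cross-free family covered by one edge form a chain. If $A\le B\le C$, then an edge covering $A$ and $C$ also covers $B$.

The *corners* of crossing pairs $A,B$ are
$$A\wedge B:=(X_A\cap X_B,\,Y_A\cup Y_B),\qquad A\vee B:=(X_A\cup X_B,\,Y_A\cap Y_B).$$
Let $p$ be a non-negative integer-valued function on the pairs. We call $A$ *positive* if $p(A)>0$. The function $p$ is *crossing bi-supermodular* if
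$$p(A)+p(B)\le p(A\wedge B)+p(A\vee B)\tag{1.1}$$
for all crossing positive pairs $A,B$.

For a vector $z\ge0$ on a set of edges, $z(A)$ is the sum of $z$ over the edges covering $A$. We say that $z$ is a *covering* of $p$ if $z(A)\ge p(A)$ for all $A$. Checking one edge at a time gives, for crossing $A,B$,
$$z(A)+z(B)\ge z(A\wedge B)+z(A\vee B).\tag{1.2}$$
For a function $w$ on a family of pairs, let $w[e]:=\sum(w(A): e\text{ covers }A)$.

## 2. Main Results

A *system* consists of a family $\mathscr L$ of pairs, a set $E\subseteq S\times T$ of *allowed* edges, a set $E_0\subseteq E$ of edges that carry capacities, and a cost function $c:E\to\mathbf R_+$. A *demand* for the system consists of

* a crossing bi-supermodular function $p$ that vanishes outside $\mathscr L$;
* capacities $g:E_0\to\mathbf Z_+$;
* a cross-free family $\mathscr U\subseteq\mathscr L$, possibly empty, with integer upper bounds $u\ge p$ on $\mathscr U$ such that
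$$u(A)=p(A)>0\quad\text{whenever }A\in\mathscr U\text{ crosses a positive pair.}\tag{2.1}$$

Thus any cross-free family of positive pairs may be required to be covered exactly. The *covering program* is
$$\min\bigl(cz:\ z\in\mathbf R_+^E,\ z(A)\ge p(A)\ (A\in\mathscr L),\ z(A)\le u(A)\ (A\in\mathscr U),\ z(e)\le g(e)\ (e\in E_0)\bigr).\tag{2.2}$$
Its dual has variables $w$ on $\mathscr L$, $v$ on $\mathscr U$, and $y$ on $E_0$, with $y:=0$ on $E-E_0$:
$$\max\bigl(pw-uv-gy:\ w,v,y\ge0,\ w[e]-v[e]-y(e)\le c(e)\ (e\in E)\bigr).\tag{2.3}$$
The system is *integral* if (2.2) has an integer optimal solution for every demand that makes it feasible.

For a cross-free family $\mathscr F\subseteq\mathscr L$ and functions $q:\mathscr F\to\mathbf Z_+$ and $g:E_0\to\mathbf Z_+$, the *exact problem* is
$$\min\bigl(cz:\ z\in\mathbf R_+^E,\ z(A)=q(A)\ (A\in\mathscr F),\ z(e)\le g(e)\ (e\in E_0)\bigr).\tag{2.4}$$

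**Claim 2.1.** *If $A$ and $B$ cross and $C$ crosses neither of them, then $C$ crosses neither of their corners.*

*Proof.* By the symmetry between tails and heads, it is enough to consider $A\wedge B$. If $C\ge A$ or $C\ge B$, then $C\ge A\wedge B$. If $X_C$ misses $X_A$ or $X_B$, then $C$ is independent of $A\wedge B$.

In the remaining case each of $A,B$ is either above $C$ or has its head disjoint from $Y_C$. If both are above $C$, so is $A\wedge B$. If both heads miss $Y_C$, so does their union. The mixed case cannot occur, since $C\le A$, say, gives $Y_C\cap Y_B\supseteq Y_A\cap Y_B\ne\emptyset$. ∎

**Lemma 2.2.** *Let $p$ be crossing bi-supermodular, $\mathscr F$ cross-free, and $z\ge0$. Suppose that $z(B)=p(B)>0$ for every $B\in\mathscr F$ that crosses a positive pair. If $z(A)<p(A)$ for some pair $A$, then the same holds for a pair that crosses no member of $\mathscr F$.*

*Proof.* Choose a violated pair $A$ crossing as few members of $\mathscr F$ as possible. It is positive. If it crosses $B\in\mathscr F$, then (1.1) and (1.2) give
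$$z(A\wedge B)+z(A\vee B)\le z(A)+z(B)<p(A)+p(B)\le p(A\wedge B)+p(A\vee B).$$
Hence one of the corners is violated. This corner is comparable with $B$, and by Claim 2.1 every member of $\mathscr F$ that crosses it also crosses $A$. This contradicts the choice of $A$. ∎

**Theorem 2.3.** *A system is integral if and only if each of its feasible exact problems has an integer optimal solution. If the system is integral and $c$ is integer-valued, then (2.3) has an integer optimal solution whenever (2.2) is feasible.*

*Proof.* Problem (2.4) is the case of (2.2) in which $\mathscr U=\mathscr F$, $p=u=q$ on $\mathscr F$, and $p=0$ elsewhere. So the condition is necessary.

For sufficiency, fix a demand for which (2.2) is feasible, and put $\mathscr U_0:=\{A\in\mathscr U:u(A)=p(A)\}$. Consider an optimal solution $x$ of (2.2) together with a cross-free family $\mathscr F\supseteq\mathscr U_0$ in which every member $A$ satisfies
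$$x(A)=p(A)>0,\qquad\text{or}\qquad A\in\mathscr U\ \text{ and }\ x(A)=u(A).\tag{2.5}$$
Any optimal $x$ qualifies with $\mathscr F=\mathscr U_0$. Choose $x$ and $\mathscr F$ so that $|\mathscr F|$ is maximum.

Put $q(A):=x(A)$ for $A\in\mathscr F$, and let $z$ be an integer optimal solution of (2.4). Then $cz\le cx$, so it suffices to show that $z$ is feasible for (2.2).

Call a constraint *relevant* if it is the upper bound on a member of $\mathscr U$, or the lower bound on a positive pair that crosses no member of $\mathscr F$. Every point of the segment from $x$ to $z$ is non-negative, obeys the capacities, and takes the values $q$ on $\mathscr F$. By (2.1) and (2.5), Lemma 2.2 applies to each of these points. Therefore a point of the segment is feasible as soon as it satisfies the relevant constraints.

Suppose that $z$ is infeasible, and let $x'$ be the last point of the segment that satisfies the relevant constraints. Then $x'$ is feasible, and it is optimal because $cx'\le cx$. Some relevant constraint, say on the pair $A$, is tight at $x'$ and violated by $z$. Since $z(A)\ne x'(A)$, we have $A\notin\mathscr F$.

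We claim that $A$ crosses no member of $\mathscr F$. For a lower bound this is part of the definition of relevance. For an upper bound we have $A\in\mathscr U-\mathscr U_0$. Then $A$ crosses no member of $\mathscr U$ and, by (2.1), no positive pair, which proves the claim. Now $x'$ and $\mathscr F\cup\{A\}$ contradict the maximality of $|\mathscr F|$. Thus the system is integral.

We turn to the dual, assuming that $c$ is integer-valued. Let $p'$ agree with $p$ on the pairs that cross no member of $\mathscr U$, and let it vanish elsewhere. By Claim 2.1, $p'$ is crossing bi-supermodular. By (2.1) and Lemma 2.2, applied to the family $\mathscr U$, replacing $p$ with $p'$ does not change the feasible set of (2.2).

Take a rational optimal solution $(w,v,y)$ of the dual for $p'$. The uncrossing lemma [8, Lemma 2.2] states that for every non-negative integer function $w$ on the pairs there is another one, $\bar w$, with cross-free support, such that $p'\bar w\ge p'w$ and $\bar w[e]\le w[e]$ for all $e$. Apply it to an integer multiple of our $w$, scale back, and discard the pairs with $p'=0$. We obtain an optimal dual solution in which $w$ is supported on a cross-free family $\mathscr G$ with $p'=p>0$ on $\mathscr G$. The family $\mathscr G\cup\mathscr U$ is cross-free by the definition of $p'$.

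So restricting $w$ to $\mathscr G$ does not change the optimum of (2.3). Let $(w,v,y)$ now be an optimal vertex of the restricted program. No pair has both $w(A)>0$ and $v(A)>0$, as the two values could be raised or lowered together. Put $\omega:=w-v$, let $\mathscr F'$ be its support, and define
$$Q:=\{(\omega',y')\in\mathbf R^{\mathscr F'}\times\mathbf R_+^{E_0}:\ \omega'[e]-y'(e)\le c(e)\text{ for all }e\in E\}.$$
Points of $Q$ near $(\omega,y)$ have the same signs on $\mathscr F'$, so they correspond linearly to solutions of the restricted program. Hence $(\omega,y)$ is a vertex of $Q$.

Let $q',g'$ be integer vectors for which $\max(q'\omega'-g'y')$ over $Q$ is finite. By linear programming duality, this maximum is the value of a feasible exact problem on $\mathscr F'$; feasibility forces $q',g'\ge0$. The maximum is therefore an integer. A rational polyhedron on which every integer objective with a finite maximum has an integer maximum has only integer vertices ([4]; see [16, Corollary 22.1a]). Thus $\omega$ and $y$ are integer-valued, and so are $w$ and $v$. ∎

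We now give a combinatorial condition for integrality. A pair $A\in\mathscr L$ is *switchable* if, whenever allowed edges $st$ and $s't'$ with $s\ne s'$ and $t\ne t'$ cover $A$, all four edges $st,s't',st',s't$ lie in $E-E_0$ and
$$c(st)+c(s't')=c(st')+c(s't).$$
When $E=S\times T$ and $E_0=\emptyset$, this says that $c$ is *node-induced on $A$*, that is, on the edges covering $A$. A pair with a one-element tail or head is always switchable.

**Claim 2.4.** *Let $A$ be switchable.*

(a) *If allowed edges $st$ and $s't'$ cover $A$, then $st'$ is allowed.*

(b) *There are real functions $a_A,b_A$ with $c(st)=a_A(s)+b_A(t)$ for every allowed edge $st$ covering $A$.*

(c) *If an edge of $E_0$ covers $A$, then the allowed edges covering $A$ have a common tail or a common head.*

*Proof.* Part (a) is immediate. It shows that the allowed edges covering $A$ form a product $X\times Y$, which we may assume contains an edge $s_0t_0$. For (b) take $a_A(s):=c(st_0)$ and $b_A(t):=c(s_0t)-c(s_0t_0)$. If $|X|,|Y|\ge2$, then every edge of $X\times Y$ occurs in a quadruple as in the definition, so none lies in $E_0$. This gives (c). ∎

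A *closed walk* is a cyclic sequence $A_1,\dots,A_m$ ($m\ge2$) of members of $\mathscr L$, no two of which cross, such that for every $i$, taken modulo $m$,

* $A_i$ and $A_{i+1}$ are distinct and are covered by a common allowed edge, so they are comparable;
* no term of the sequence lies strictly between $A_i$ and $A_{i+1}$ in the order $\le$.

A term is a *peak* if it is above both of its neighbours, a *valley* if it is below both, and *straight* otherwise. A *cycle* is a closed walk with $m\ge3$ whose terms are distinct. A closed walk is *odd* if $m$ is odd. Peaks and valleys alternate, so an odd closed walk has a straight term.

**Claim 2.5.** *Let $A$ occur exactly once in a closed walk, as a straight term. If $A$ is switchable or $E=S\times T$, then deleting $A$ leaves a closed walk in which every remaining term keeps its type.*

*Proof.* Let the neighbours of $A$ be $B$ and $C$, where $B<A<C$. Take allowed edges $st$ covering $B,A$ and $s't'$ covering $A,C$. Then $st'$ is allowed and covers all three pairs. A remaining term strictly between $B$ and $C$ would be covered by $st'$ and hence comparable with $A$. It would then lie strictly between $B$ and $A$ or between $A$ and $C$, which is excluded. The types do not change because $B<C$. ∎

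**Theorem 2.6.** *Suppose that every odd cycle of a system has a straight term that is switchable. Then, for every demand for which (2.2) is feasible, (2.2) has an integer optimal solution, and so does (2.3) if $c$ is integer-valued.*

*In particular, if $E_0=\emptyset$, $c$ is integer-valued, and $p$ has a covering by allowed edges, then*
$$\min\bigl(cz:\ z\in\mathbf Z_+^E\text{ a covering of }p\bigr)=\max\bigl(pw:\ w\in\mathbf Z_+^{\mathscr L},\ w[e]\le c(e)\text{ for all }e\in E\bigr).$$

*Proof.* We first extend the hypothesis from cycles to closed walks.

**Lemma 2.7.** *Every odd closed walk has a straight switchable term.*

*Proof.* Let $W$ be a shortest counterexample. It is not a cycle, so some pair $A$ occurs in it more than once. Splitting $W$ at any two occurrences of $A$ gives two shorter closed walks, one odd and one even. In each of them, only the term $A$ at the junction can have a new type. By minimality, $A$ is switchable and is straight at the junction of the odd walk.

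Neither of the two occurrences is straight in $W$. The junction has one neighbour from each of them, so one is a peak and the other a valley. It follows that $A$ is straight at the junction of the even walk as well. Since the argument applies to any two occurrences, $A$ occurs exactly twice in $W$, and hence once in the even walk. Deleting it there, by Claim 2.5, gives a shorter counterexample. ∎

By Theorem 2.3 it remains to find an integer optimal solution of a feasible exact problem (2.4). Call the switchable members of $\mathscr F$ *hubs*. We cut the edges at the hubs and obtain a totally unimodular program.

*Pieces.* Let $e=st\in E$ cover the hubs $H_1<\dots<H_r$. If $r=0$, the only *piece* of $e$ is $e$ itself. Otherwise the pieces of $e$ are the symbols
$$(s,H_1),\ (H_1,H_2),\ \dots,\ (H_{r-1},H_r),\ (H_r,t).\tag{2.6}$$
Different edges may share a piece. Let $\Pi$ be the set of all pieces of allowed edges.

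Every sequence of the form (2.6) with terms in $\Pi$ is the sequence of pieces of an allowed edge. To see this, let allowed edges $s_1t_1$ and $s_2t_2$ cover a hub $H$. By Claim 2.4(a), $s_1t_2$ is allowed. It covers $H$, the same members below $H$ as $s_1t_1$, and the same members above $H$ as $s_2t_2$. Now choose an edge for each term of the sequence, and splice these edges in this way at $H_1,\dots,H_r$ in turn.

*The matrix.* Introduce one row for each member of $\mathscr F$ that is not a hub, and two rows $H^-,H^+$ for each hub $H$. List the members covered by $e$ in increasing order, replace each hub $H$ by $H^-,H^+$, and break the list between these two rows. The $r+1$ resulting lists belong to the $r+1$ pieces of $e$. Each list depends only on its piece:

* for $(s,H)$ it consists of the members $A<H$ with $s\in X_A$, followed by $H^-$;
* for $(H,K)$ it consists of $H^+$, the members strictly between $H$ and $K$, and $K^-$;
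* for $(H,t)$ it consists of $H^+$, followed by the members $A>H$ with $t\in Y_A$.

Let $M$ be the 0–1 matrix whose columns, indexed by $\Pi$, are the incidence vectors of these lists.

By Ghouila-Houri's criterion [16, Theorem 19.3], $M$ is totally unimodular if every set $R$ of rows can be signed so that its signed sum has all entries in $\{0,\pm1\}$. Delete the rows outside $R$ from every list, and join two rows of $R$ if they are then consecutive in some list. If this graph is bipartite, its colour classes give such a signing.

Take a cycle of the graph and drop the superscripts. Consecutive terms are distinct pairs covered by a common allowed edge. A term strictly between them would lie in the interior of the same list. It would thus be a non-hub whose row is in $R$, contrary to the definition of the graph. So we have a closed walk. A row $H^-$ is last in every list that contains it and gives a peak, while a row $H^+$ gives a valley. Hence no straight term is switchable, and the length is even by Lemma 2.7. Thus $M$ is totally unimodular.

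*Costs.* An edge that is its own piece keeps its cost. For the other pieces use Claim 2.4(b) to define
$$\hat c(s,H):=a_H(s),\qquad \hat c(H,K):=a_K(s)-a_H(s),\qquad \hat c(H,t):=b_H(t).$$
In the middle formula $st$ is any allowed edge covering $H$ and $K$. If $s't'$ is another such edge, then so is $s't$, and
$$a_K(s)-a_H(s)=b_H(t)-b_K(t)=a_K(s')-a_H(s').$$
So $\hat c$ is well defined. The costs of the pieces (2.6) add up to $a_{H_r}(s)+b_{H_r}(t)=c(st)$.

*Capacities.* Every $e=st\in E_0$ has a piece $\pi_e$ that belongs to no other allowed edge. This is clear if $r=0$. Otherwise let $\pi_e$ be the first piece of $e$ such that all allowed edges having this piece have head $t$. The last piece has this property, so $\pi_e$ exists. If $\pi_e=(s,H_1)$, we are done. If not, $\pi_e$ starts with a hub $H$. The allowed edges covering $H$ do not all have head $t$, since the preceding piece was not chosen. By Claim 2.4(c) they all have tail $s$, and again $\pi_e$ determines $e$.

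*Conclusion.* Let $\hat q$ assign to each row the $q$-value of its pair, and consider
$$\min\bigl(\hat c\varphi:\ \varphi\in\mathbf R_+^\Pi,\ M\varphi=\hat q,\ \varphi(\pi_e)\le g(e)\ (e\in E_0)\bigr).\tag{2.7}$$
A feasible solution $x$ of (2.4) gives a feasible solution of (2.7) of the same cost, by $\varphi(\pi):=\sum(x(e):\pi\text{ is a piece of }e)$. The minimum in (2.7) is finite, because each variable is either bounded by an equation or belongs to an uncut edge, whose cost is non-negative. Since $M$ is totally unimodular, (2.7) has an integer optimal solution $\varphi$.

Take $\varphi(\pi)$ copies of each piece $\pi$. At each hub $H$, exactly $q(H)$ copies end and $q(H)$ copies start; match them arbitrarily. Hubs increase along matched pieces, so the copies fall into uncut edges and sequences of the form (2.6). Each such sequence is an allowed edge. The multiplicities of all these edges form an integer feasible solution of (2.4) of cost $\hat c\varphi$, which is therefore optimal. ∎

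## 3. Necessity of the Odd Cycle Condition

Call $\mathscr L$ *strict* if any two members $A<B$ have different tails and different heads. This holds whenever $|X_A|+|Y_A|$ is constant on $\mathscr L$. Examples are all families of bipartitions $(V-Y,Y)$, and the families that arise when the node-connectivity of a digraph is to be increased by one.

**Theorem 3.1.** *Let $\mathscr L$ be strict, let $E=S\times T$ and $E_0=\mathscr U=\emptyset$, and let $\mathscr H\subseteq\mathscr L$. The following are equivalent.*

(a) *Every odd cycle has a straight term in $\mathscr H$.*

(b) *Program (2.2) has an integer optimal solution for every crossing bi-supermodular $p$ vanishing outside $\mathscr L$ and every $c\ge0$ that is node-induced on each positive member of $\mathscr H$.*

*If* (a) *fails, then* (b) *fails for a 0–1-valued $p$ and an integer-valued $c$ for which the optimum value is not an integer.*

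*Proof.* To deduce (b) from (a), apply Theorem 2.6 to the family of positive pairs.

Suppose that (a) fails. Take a shortest odd cycle with no straight term in $\mathscr H$. Let $m$ be its length and $\mathscr F$ its set of terms.

We claim that the cycle is the whole Hasse diagram of $\mathscr F$. Otherwise there are non-consecutive terms $A<B$ with no term strictly between them. This chord splits the cycle into two shorter cycles of total length $m+2$, in which only $A$ and $B$ can have new types.

If $A\in\mathscr H$, then $A$ was a peak or a valley. In the first case it is straight in both new cycles, and in the second it is a valley in both. Similarly, if $B\in\mathscr H$, then $B$ is straight in both new cycles or in neither. Using Claim 2.5, delete from both cycles those of $A,B$ that lie in $\mathscr H$ and are straight. The two lengths still have different parities. We thus obtain a shorter odd cycle with no straight term in $\mathscr H$, a contradiction. The claim follows. In particular, peaks are maximal in $\mathscr F$ and valleys are minimal.

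Let $p$ be 1 on $\mathscr F$ and 0 elsewhere. It is crossing bi-supermodular because $\mathscr F$ is cross-free. Let $n(e)$ be the number of members of $\mathscr F$ covered by $e$, and put
$$c(e):=\lceil n(e)/2\rceil .$$
If $st$ covers a peak $A$, then the members it covers are those $B\le A$ with $s\in X_B$. So on a peak $c(st)$ depends only on $s$, and likewise on a valley it depends only on $t$. Hence $c$ is node-induced on every member of $\mathscr H\cap\mathscr F$.

Every covering $z$ of $p$ satisfies
$$cz\ge\tfrac12\sum\bigl(z(A):A\in\mathscr F\bigr)\ge m/2.$$
To attain this bound, let $A<B$ be consecutive terms. By strictness we can choose $s\in X_A$ outside the tail of the lower neighbour of $A$, if there is one. Likewise choose $t\in Y_B$ outside the head of the upper neighbour of $B$, if there is one. By the claim, $st$ covers $A$, $B$, and no other member of $\mathscr F$. Value $1/2$ on each of these $m$ edges is a covering of cost $m/2$, which is not an integer. ∎

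For families of bipartitions and $\mathscr H=\emptyset$, the corresponding characterization for covering a crossing family is due to Schrijver [14]. Theorem 3.1 concerns classes of cost functions. For a single cost function, the necessary and sufficient condition for an integral system is that of Theorem 2.3.

## 4. Sealed Pairs and Earlier Theorems

The hypothesis of Theorem 2.6 can often be checked without looking at cycles. Call $A\in\mathscr L$ *sealed from above* if there are no $B,C\in\mathscr L$ with $A<B$, $C<B$, and $C$ independent of $A$. Define *sealed from below* by reversing the order. Call $A$ *sealed* if it has one of these properties.

**Theorem 4.1.** *If every member of $\mathscr L$ is switchable or sealed, then the hypothesis of Theorem 2.6 holds.*

*Proof.* Every odd cycle has a straight term, so it suffices to show that a straight term $A$ of a cycle is not sealed. By symmetry, suppose that $A$ is sealed from above.

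Follow the cycle from the upper neighbour of $A$ to its lower neighbour, avoiding $A$. We meet consecutive terms $B,C$ with $B>A$ and $C\not\ge A$. They are comparable, so $C<B$. Since $A$ is sealed from above, $C$ is not independent of $A$. Nor does it cross $A$. Therefore $C<A<B$, contrary to the definition of a cycle. ∎

Call $A\in\mathscr L$ *separating* if its tail is disjoint from the tail of some member of $\mathscr L$ and its head is disjoint from the head of some member of $\mathscr L$.

**Corollary 4.2.** *If every separating member of $\mathscr L$ is switchable, then the hypothesis of Theorem 2.6 holds.*

*Proof.* If $A<B$ and $C<B$, then $Y_A\cap Y_C\supseteq Y_B\ne\emptyset$. So a pair whose tail meets all tails is sealed from above. Symmetrically, a pair whose head meets all heads is sealed from below. ∎

For instance, no assumption is needed on pairs with tail $S$ or head $T$.

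We now derive the earlier theorems. Let $E=S\times T$ and $E_0=\emptyset$, and let $c$ be node-induced. Then every pair is switchable, and Theorem 2.6 gives [8, Theorem 3.6]. For $c\equiv1$, an integer dual solution is the incidence vector of a family of pairwise independent pairs, and we obtain [8, Theorem 2.3]. The pairs $(\{s\},T)$ and $(S,\{t\})$ cross nothing, so arbitrary bounds may be placed on them; these are degree constraints. Even for unit costs, Theorem 2.6 allows us in addition to prescribe $z(A)=p(A)$ on any cross-free family of positive pairs.

If all tails share a node, then no pair is separating, and all non-negative costs and all capacities are admissible. This gives Frank's theorem [7] on positively intersecting supermodular bi-set functions. Represent a bi-set with outer set $O$ and inner set $I$ by the pair $((V-O)\cup\{r\},I)$, where $r$ is a new node. Here and in the next corollary, parallel allowed edges can be modelled by duplicating nodes of $S$.

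Schrijver's condition [13] also excludes odd cycles.

**Corollary 4.3.** *Let $S=T=V$ and $\mathscr L=\{(V-Y,Y):Y\in\mathscr C\}$. Suppose that no allowed edge enters both $Y_1$ and $Y_3$ when $Y_1,Y_2,Y_3\in\mathscr C$ and $Y_1\subseteq V-Y_2\subseteq Y_3$. Then there is no odd cycle, and Theorem 2.6 applies to every $c\ge0$ and every $E_0$.*

*Proof.* The heads of the terms of a cycle form a cross-free family of sets. By [4], there are an oriented tree and a map from $V$ to its nodes with the following property. The sets correspond bijectively to the arcs, and each set is the preimage of the part of the tree that its arc enters.

An edge $st$ enters precisely the sets whose arcs are traversed forwards by the tree path from the image of $s$ to the image of $t$. Let $st$ be an allowed edge entering the heads $Y_1\subset Y_3$ of two consecutive terms. A forward arc between their arcs on this path would give a term strictly between them. A backward arc would give a set $Y_2$ with $Y_1\subseteq V-Y_2\subseteq Y_3$. Hence the two arcs are consecutive on the path, and their initial nodes are adjacent. Since a tree is bipartite, the cycle is even. ∎

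The weighted Lucchesi–Younger theorem is the case in which $\mathscr C$ consists of the non-empty proper subsets of $V$ left by no allowed edge, and $p=1$ on $\mathscr L$.

## 5. Augmenting Connectivity of Digraphs

Let $D$ be a digraph on $V$, and put $S=T=V$. Write $\rho(Y)$ and $\delta(Y)$ for the numbers of edges of $D$ entering and leaving $Y$. An *augmentation* adds $z(e)$ copies of each allowed edge $e$, with $z(e)\le g(e)$ on $E_0$.

For $k$-edge-connectivity, a *deficient pair* is a bipartition $(V-Y,Y)$ with $p(V-Y,Y):=k-\rho(Y)>0$. For $k$-node-connectivity we assume that $D$ is simple and $k<|V|-1$. A deficient pair is then a pair $(X,Y)$ of disjoint sets, with no edge of $D$ from $X$ to $Y$, such that $p(X,Y):=k-|V-(X\cup Y)|>0$.

In either case let $\mathscr L$ be the family of deficient pairs, and let $p$ vanish elsewhere. By [8, Sections 4 and 5], $p$ is crossing bi-supermodular, and an augmentation reaches the target connectivity exactly when it is a covering of $p$. Corollary 4.2 and Theorem 2.6 therefore give the following.

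**Theorem 5.1.** *In either problem, let $c$ be non-negative and integer-valued, and let every separating deficient pair be switchable. If some augmentation reaches the target connectivity, then the least cost of such an augmentation is*
$$\max\bigl(pw-gy:\ w\in\mathbf Z_+^{\mathscr L},\ y\in\mathbf Z_+^{E_0},\ w[e]-y(e)\le c(e)\text{ for all }e\in E\bigr).$$

For edge-connectivity, a deficient pair $(X,Y)$ is separating exactly when $X$ includes a non-empty set with $\rho<k$ and $Y$ includes a non-empty set with $\delta<k$.

Let $k=1$. A *source* is a node of a strong component that no edge enters, and a *sink* is a node of a strong component that no edge leaves. Recall that $st$ is *critical* if, for some source $a$ and some sink $b$, $D$ has no path from $\{a,s\}$ to $\{b,t\}$.

**Corollary 5.2.** *Let $c:E\to\mathbf Z_+$, and let $D+E$ be strongly connected. Suppose that all critical edges are allowed and that $c$ is node-induced on the set of critical edges. Then the least cost of a set of allowed edges making $D$ strongly connected equals the largest number of non-empty sets $Y\ne V$ with $\rho(Y)=0$, repetitions permitted, such that each allowed edge $e$ enters at most $c(e)$ of them.*

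*Proof.* A separating deficient pair $(X,Y)$ has a source in $X$, a sink in $Y$, and no path from $X$ to $Y$. All edges covering it are therefore critical, so it is switchable. Apply Theorem 5.1 with $E_0=\emptyset$. ∎

For an example, let $D$ have nodes $a,a',b,b'$ and edges $ab',a'b',a'b$, and allow every new edge. There are four critical edges, and the hypothesis is the single equation
$$c(aa')+c(b'b)=c(ab)+c(b'a').$$
The cost need not be node-induced on the deficient pair $(\{b,b'\},\{a,a'\})$. So the hypothesis is weaker than a local assumption on every pair.

On the other hand, the formula fails for some costs, so no theorem on total dual integrality applies. Give cost 1 to $b'b,aa',ba',ba,b'a$ and cost 3 to the other edges. Value $1/2$ on the five cheap edges is a covering of cost $5/2$. An augmentation of cost at most 2 must leave both sinks and enter both sources, so it consists of $b'a$ and $ba'$. But neither of these edges leaves $\{a,b'\}$.

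## 6. Algorithmic Aspects

The proof of Theorem 2.3 can be carried out in polynomial time. We assume that $E,E_0,c,g,\mathscr U,u$ are given explicitly and that $c$ is rational. The function $p$ is given by an upper bound in binary, an evaluation oracle, and a separation oracle. Given a rational $z\ge0$, the latter returns a pair with $z(A)<p(A)$ if one exists.

**Theorem 6.1.** *With this input, and under the hypothesis of Theorem 2.6, one can find an integer optimal solution of (2.2), or decide that (2.2) is infeasible, in oracle-polynomial time.*

*Proof.* By the equivalence of separation and optimization [10], we can solve (2.2), also with additional equations on listed pairs, and obtain an optimal solution of polynomial size. In particular we can decide feasibility.

An exact problem can also be solved in polynomial time. The hubs are recognized from the definition, and (2.7) is an explicit totally unimodular program. Its integer solution is turned into edges by repeatedly choosing an uncut edge or a sequence (2.6) in its support and subtracting the largest possible multiple. This takes at most $|\Pi|$ steps.

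Start with $\mathscr F=\mathscr U_0$ and $q=p$ on $\mathscr F$. In each round, compute an optimal solution $x$ of (2.2) with the values $q$ on $\mathscr F$, and an integer optimal solution $z$ of (2.4). If $z$ is feasible for (2.2), output it.

Otherwise let $x'$ be the last feasible point of the segment $x+\lambda(z-x)$, $0\le\lambda\le1$. Let $d$ be the least common denominator of the entries of $x$, and put $N:=d\|z-x\|_1$. Each constraint violated by $z$ becomes tight at a rational $\lambda$ with denominator at most $N$. Two different such values differ by at least $N^{-2}$.

By bisection, find an infeasible point whose parameter exceeds that of $x'$ by less than $N^{-2}$. Every constraint violated there is tight at $x'$. Find one such constraint. If it is a lower bound, apply the step in the proof of Lemma 2.2 at most $|\mathscr F|$ times to make it relevant. Add its pair $A$ to $\mathscr F$, with $q(A)$ equal to the violated bound. As shown in the proof of Theorem 2.3, $\mathscr F$ grows and stays cross-free, and the optimal solution $x'$ satisfies all the equations.

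Every pair is covered by an edge of $S\times T$, and a chain of pairs has fewer than $|S|+|T|$ members. So a cross-free family has fewer than $|S||T|(|S|+|T|)$ members, which bounds the number of rounds. ∎

For the two problems of Section 5, separation takes one minimum cut computation for each ordered pair of nodes. For edge-connectivity, give the edges of $D$ capacity 1 and the new edges capacity $z$. For node-connectivity, give the nodes capacity 1, the edges of $D$ infinite capacity, and the new edges capacity $z$. The optimal augmentations in Theorem 5.1 and Corollary 5.2 can therefore be found in polynomial time. The algorithm uses the ellipsoid method, and it does not test the odd cycle condition. We do not know how hard that test is in general.
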